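# Small Threshold Circuits are Stable at the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold circuits are the basic discrete model of neural computation, yet their response to noise is understood far less precisely than that of a single gate. Chen, Santhanam and Srinivasan conjectured that a threshold circuit of depth $d$ with $k$ gates has noise sensitivity $O_d(k^{d-1}\sqrt\nu)$ at noise rate $\nu$, and they proved the $d$-th root of this bound. In this work, we prove the conjecture for arbitrary real weights. A circuit with $k_l$ gates on level $l$ has average sensitivity at most $\prod_l(k_l+1)-1$ times that of majority, and this factor is asymptotically exact. We also prove a chain rule for noise sensitivity. It extends the conjectured bound, up to logarithmic factors, to polynomial threshold gates and to AND/OR circuits containing $k$ threshold gates. Both proofs start from a decomposition used by Araya, Datres and Kutyniok for spiking neurons.

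## 1 Introduction

A threshold gate outputs the sign of an affine function of its inputs. Circuits of such gates model neural networks with binary activations, and they are a central object of complexity theory. A single gate is robust: flipping each input bit with probability $\nu$ changes its output with probability $O(\sqrt\nu)$, whatever the weights (Peres, 2004). This estimate yields Fourier concentration, learning algorithms and average-case lower bounds.

For a circuit of depth $d$ with $k$ gates, each of which may read the input, two incomparable bounds are known. The method of Gopalan and Servedio (2010) gives $2^{O(k)}\sqrt\nu$, which has the right dependence on $\nu$. Chen, Santhanam and Srinivasan (2018, Theorem 3.2) obtain, after optimizing their parameters, $O_d\big((k^{d-1}\sqrt\nu)^{1/d}\big)$, which is polynomial in $k$. In their Section 3.1 they conjecture that one bound has both virtues:
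$$\mathbf{NS}_\nu(f)=O_d\big(k^{d-1}\sqrt\nu\big).\tag{1}$$
In particular, $n^{o(1)}$ gates should have correlation at most $n^{-1/2+o(1)}$ with parity. Their theorem gives $n^{-1/(2d)+o(1)}$.

Our approach comes from spiking neurons. An integrate-and-fire neuron run for $T$ steps is a threshold circuit of depth $T$ with $T$ gates. For Gaussian weights, Araya, Datres and Kutyniok (2025) nevertheless bound its sensitivity by a polynomial in $T$ times $\sqrt\nu$, up to a logarithm. They compare two inputs and distinguish two cases. Either the earlier spikes already disagree, or the neuron acts on both inputs as the same halfspace, whose *direction is fixed* and whose *threshold is shifted* by those spikes. They then sum over the at most $T$ possible shifts.

The same dichotomy holds in every threshold circuit, but there the shift can take exponentially many values. We show that the sum over shifts can be avoided. What matters is how often the shift changes.

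**Contributions.** Our results are the following.

- We prove (1), with an absolute constant and no restriction on the weights (Theorem 1). The resulting bounds on average sensitivity and on correlation with parity are asymptotically exact, including the leading constant (Proposition 1).
- We prove a chain rule for circuits built from any class of stable gates that is closed under restrictions (Theorem 2). It preserves the rate $\sqrt\nu$ at the cost of one logarithm per level.
- We deduce (1), up to logarithmic factors, for polynomial threshold gates and for AND/OR circuits with $k$ threshold gates in arbitrary positions (Theorem 3).

### 1.1 Related works

**Stability of single gates.** Benjamini, Kalai and Schramm (1999) proved that halfspaces are uniformly stable, and Peres (2004) found the exponent $1/2$. We use his reduction from noise sensitivity to average sensitivity. Counting oriented edges through the first-level Fourier coefficients is classical for one halfspace. Kane (2014a) applied this count to intersections of halfspaces, and his argument is the closest precedent for our Lemma 3. For polynomial threshold functions of fixed degree, Kane (2014b) obtained the exponent $1/2$ up to logarithms. A recent preprint (OpenAI, 2026) proves the asymptotic Gotsman–Linial conjecture, which we use for Theorem 3.

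**Circuits with few threshold gates.** Impagliazzo, Paturi and Saks (1997) showed that computing parity in depth $d$ takes $\Omega(n^{1/(2(d-1))})$ gates. Chen et al. (2018) proved the average-case version with one random restriction per level, and also treated AND/OR circuits with few threshold gates. Our chain rule is a multiscale version of their argument. Kabanets, Kane and Lu (2017) developed restriction methods for polynomial threshold gates.

Rational approximation (Siu, Roychowdhury and Kailath, 1994; Beigel, 1994) turns a circuit into a single polynomial threshold function. Its degree depends on the size of the weights, so this route does not give (1). Products over levels like ours also arise when one counts the pieces of a network along a line (Telgarsky, 2016).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, take logarithms in base $2$, and set $\operatorname{sign}(0)=1$. The input $x$ is uniform on $\{-1,1\}^n$. The point $x^{i\to a}$ is $x$ with coordinate $i$ set to $a$. We put
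$$b_n:=\mathbb E|x_1+\dots+x_n|,$$
so that $\sqrt{n/3}\le b_n\le\sqrt n$ and $b_n\sim\sqrt{2n/\pi}$.

A *restriction* fixes some coordinates. A *$q$-random restriction* leaves each coordinate free independently with probability $q$ and fixes the others uniformly. Constants $C_d$ depend only on $d$ and may change from line to line.

## 2 The Threshold Circuit Model

We describe a gate by what it computes once the lower gates have been replaced by constants.

**Definition 1 ($\mathcal G$-circuit).** Let $\mathcal G$ be a class of Boolean functions. Let $k_1,\dots,k_d\ge0$ be integers with $k_d=1$. A *$\mathcal G$-circuit with profile $(k_1,\dots,k_d)$* is a sequence of maps $H_0,\dots,H_d$ on $\{-1,1\}^n$, called *states*. The state $H_0$ is constant. The state $H_l$ consists of $H_{l-1}$ together with $k_l$ gates of the form
$$x\mapsto g_{H_{l-1}(x)}(x),$$
where $g_a\in\mathcal G$ for every value $a$ of $H_{l-1}$. The output is the gate on level $d$.

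**Definition 2 (Threshold circuit).** A *threshold circuit* is such a circuit in which every gate on level $l$ has the form
$$x\mapsto\operatorname{sign}\big(w^\top x+v^\top H_{l-1}(x)-\theta\big),\tag{2}$$
with its own real parameters $w,v,\theta$.

Every threshold circuit of depth $d$ with $k$ gates, in the usual sense, has this form with $\sum_lk_l\le k$. Its sensitivity will be governed by
$$K:=\prod_{l=1}^d(k_l+1)-1\ \le\ \min\{2k^{d-1},\,2^k\}.\tag{3}$$

**Other gates.** In a *degree-$D$ threshold circuit*, each gate is the sign of a polynomial of degree at most $D$ in the inputs and the lower gates. A *mixed circuit* has AND, OR and threshold gates of unbounded fan-in, with negations allowed on all wires. Its size is its total number of gates, and gates of all three kinds count towards its depth.

**Assumptions.** All weights and thresholds are arbitrary and deterministic. Only the input and the noise are random.

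## 3 Noise sensitivity of Boolean functions

We need the usual notions (O'Donnell, 2014) for maps with any finite range, since we apply them to whole states.

**Noise sensitivity and average sensitivity.** A *$\nu$-noisy copy* $y$ of $x$ is obtained by flipping each coordinate independently with probability $\nu$.

**Definition 3.** For a map $H$ on $\{-1,1\}^n$, let
$$\mathbf{NS}_\nu(H):=\mathbb P[H(x)\ne H(y)],\qquad \mathbf I(H):=\sum_{i=1}^n\mathbb P\big[H(x^{i\to1})\ne H(x^{i\to-1})\big].$$

For $f:\{-1,1\}^n\to\{-1,1\}$, put $\partial_if(x):=\frac12\big(f(x^{i\to1})-f(x^{i\to-1})\big)$. Then
$$\mathbf I(f)=\sum_i\mathbb E|\partial_if|,\qquad \mathbb E[\partial_if]=\mathbb E[x_if].$$
In particular, majority on an odd number $n$ of bits has average sensitivity $b_n$.

**Fourier analysis and spectral concentration.** Write $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat f(S)=\mathbb E[f\chi_S]$. The correlation of $f$ with parity is $|\hat f([n])|$. We say that $f$ is *$\epsilon$-concentrated up to degree $m$* if $\sum_{|S|>m}\hat f(S)^2\le\epsilon$. For $0<\nu\le1/2$, every Boolean $f$ is $3\,\mathbf{NS}_\nu(f)$-concentrated up to degree $1/\nu$ (O'Donnell, 2014, Proposition 3.3).

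## 4 Noise stability of threshold circuits

**Linear threshold gates.** We begin with the conjecture itself.

**Theorem 1.** *Let $f$ be computed by a threshold circuit of depth $d$ with $k$ gates, and let $K$ be as in (3). Then, for all $0<\nu\le1/2$,*
$$\mathbf I(f)\le Kb_n,\qquad \mathbf{NS}_\nu(f)\le K\sqrt{2\nu}\le3k^{d-1}\sqrt\nu .$$

The full proof is in Appendix C.1.

*Proof sketch of Theorem 1.* We argue by induction on the level.

*Step 1: Decomposition.* If a gate $g$ on level $l$ changes along an edge of the cube, then either $H_{l-1}$ changes there too, or the shift in (2) is the same at both endpoints.

*Step 2: Orientation.* On an edge of the second kind in direction $i$, the gate changes in the sense given by $\operatorname{sign}(w_i)$. This holds whatever the shift is.

*Step 3: Counting.* The signed count of all changes of $g$ is $\mathbb E[g\sum_i\operatorname{sign}(w_i)x_i]\le b_n$. Only edges of the first kind can contribute negatively. Hence edges of the second kind contribute at most $b_n+\mathbf I(H_{l-1})$, and level $l$ multiplies this quantity by at most $k_l+1$. ∎

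**Remarks.** Theorem 1 is uniform in the depth. For $d=1$ it is Peres's theorem. For unrestricted depth it gives $(2^k-1)\sqrt{2\nu}$, and Section 5 shows that the factor $2^k$ is necessary.

**General gates.** Polynomial threshold gates have no fixed orientation, so Step 2 fails for them. The next result uses only the stability of the individual gates.

**Theorem 2.** *Let $0<\nu\le1/2$ and $A\ge1$. Let $\mathcal G$ be closed under restrictions, and suppose that $\mathbf{NS}_\mu(g)\le A\sqrt\mu$ for all $g\in\mathcal G$ and $\mu\in[\nu,1/2]$. If $f$ is computed by a $\mathcal G$-circuit with profile $(k_1,\dots,k_d)$, then*
$$\mathbf{NS}_\nu(f)\le\Big(\prod_{l=1}^d(\Gamma k_l+1)-1\Big)\sqrt{2\nu},\qquad\Gamma:=A\log(1/\nu).$$

*Proof sketch of Theorem 2.* We surround $x$ and its noisy copy by nested random subcubes, and draw a reference point in each. Consider the largest subcube whose reference point has the same lower state as $x$, and let $u$ be its density of free coordinates.

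Unless this subcube is the whole cube, two consecutive reference points have different states. By induction, the probability of this is proportional to $\sqrt u$. The reference points reveal nothing about the position of $x$ inside the subcube. There the gate is a fixed member of $\mathcal G$, and it changes with probability $O(A\sqrt{\nu/u})$. The product does not depend on $u$, and there are at most $\log(1/\nu)$ scales. See Appendix C.2. ∎

**Theorem 3.** *Let $0<\nu\le1/2$ and $k,D\ge1$.*

*(i) If $f$ is computed by a degree-$D$ threshold circuit of depth $d$ with $k$ gates, then*
$$\mathbf{NS}_\nu(f)\le\big(13D\log(1/\nu)\big)^d\,k^{d-1}\sqrt{2\nu}.$$

*(ii) If $f$ is computed by a mixed circuit of depth $d$ and size at most $M\ge2$, with at most $k$ threshold gates, then*
$$\mathbf{NS}_\nu(f)\le C_d\big(\log(M/\nu)\big)^{d(d+4)/2}\,k^{d-1}\sqrt\nu .$$

Theorem 3 is proved in Appendix C.3. The consequences for the spectrum are collected next and proved in Appendix C.4.

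**Corollary 1.** *Let $n\ge2$ and $0<\epsilon\le1$. In the setting of Theorem 1, $f$ is $\epsilon$-concentrated up to degree $18K^2/\epsilon^2$, and*
$$|\hat f([n])|\le\frac{Kb_n}{n}\le\frac{2k^{d-1}}{\sqrt n}.$$
*In the settings of Theorem 3(i) and (ii), the correlation with parity is at most, respectively,*
$$C_d(D\log n)^d\,\frac{k^{d-1}}{\sqrt n}\qquad\text{and}\qquad C_d\big(\log(Mn)\big)^{d(d+4)/2}\,\frac{k^{d-1}}{\sqrt n}.$$

**Remarks.** At constant depth, $n^{o(1)}$ threshold gates therefore have correlation at most $n^{-1/2+o(1)}$ with parity, even with the help of $2^{n^{o(1)}}$ AND/OR gates. A single majority gate already achieves order $n^{-1/2}$.

The low-degree algorithm of Linial, Mansour and Nisan (1993) learns the circuits of Theorem 1 from uniform examples, to error $\epsilon$, in time $n^{O(k^{2d-2}/\epsilon^2)}$. The bound of Chen et al. (2018) gives $\epsilon^{2d}$ in place of $\epsilon^2$.

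The improvement in Theorem 3 does not come from the Gotsman–Linial bound alone. Inserting that bound into the argument with one restriction per level still leaves the exponent $1/(2d)$.

## 5 Extremal circuits

We now examine how tight the bounds are. The construction is the mixed-radix idea behind known small parity circuits (Siu, Roychowdhury and Kailath, 1991). It can also be read as a cascade of resets by subtraction. We include it because it matches the constant in Theorem 1.

**A cascade of resets.** Fix a profile with $k_d=1$, so that $K$ is odd, and an odd $n\ge\max\{K,3\}$. Let $|x|$ be the number of coordinates equal to $1$. Put
$$Q_l:=\prod_{j>l}(k_j+1),\qquad u_0:=|x|-\frac{n-K}{2}.$$
Level $l$ consists of the gates $\operatorname{sign}(u_{l-1}-jQ_l)$ for $j\in[k_l]$. If $c_l$ of them equal $1$, we set
$$u_l:=u_{l-1}-c_lQ_l .$$
Each $u_l$ is affine in $x$ and in the gates up to level $l$, so this is a threshold circuit. Call its output $f_{n}$.

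**Proposition 1.** *For every such profile and $n$,*
$$n\,|\hat f_n([n])|=\mathbf I(f_n)\ge\Big(1-\frac{K^2-1}{6(n-1)}\Big)Kb_n .$$
*If $0<\nu\le1/2$ and $K\sqrt\nu\le1$, there is an $n$ with $\mathbf{NS}_\nu(f_n)\ge K\sqrt\nu/17$.*

The proof is in Appendix C.5.

**Comparison with the upper bounds.** Let $n\to\infty$ through odd integers, with $K=o(\sqrt n)$. Among threshold circuits with a given profile, the largest average sensitivity is $(1+o(1))K\sqrt{2n/\pi}$. The largest correlation with parity is $(1+o(1))K\sqrt{2/(\pi n)}$.

Spreading the gates evenly over the first $d-1$ levels gives $K=\Theta_d(k^{d-1})$. Thus (1) is sharp throughout its nontrivial range, and the factor $k^{d-1}\sqrt\nu$ in Theorem 3 cannot be improved. Placing one gate on each level gives $K=2^k-1$.

## 6 Conclusion

We have proved the conjecture of Chen, Santhanam and Srinivasan and identified the extremal constant. For a fixed number of gates, depth changes the factor in front of $\sqrt\nu$ and leaves the exponent intact. For polynomial gates and mixed circuits, our bounds are optimal in $k$ and $\nu$ only up to logarithms.

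**Future directions.** Two questions remain.

- Can the factors $\log(1/\nu)$ be removed from Theorem 3(i)? An analogue of Lemma 3 for higher degree would be a first step.
- What is the largest average sensitivity when $K$ is proportional to $\sqrt n$? In this range our upper and lower bounds differ by a constant factor.

## Reproducibility Statement

This work is theoretical and uses no data or numerical computation. Complete proofs follow in the appendices. Theorem 3 and the last assertion of Corollary 1 use the two external results stated in Appendix A. Theorems 1 and 2 and Proposition 1 use neither.

## A Known Results in Boolean Analysis

The first two lemmas are standard, and we include their short proofs.

**Lemma 1.** *For every map $H$, the function $\nu\mapsto\mathbf{NS}_\nu(H)$ is nondecreasing on $[0,1/2]$. For Boolean $f$,*
$$\mathbf{NS}_\nu(f)\ge\nu(1-\nu)^{n-1}\mathbf I(f),\qquad|\hat f([n])|\le\mathbf I(f)/n .$$

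*Proof.* Let $h_a$ be the indicator of $\{H=a\}$. Then
$$1-\mathbf{NS}_\nu(H)=\sum_a\sum_S\hat h_a(S)^2(1-2\nu)^{|S|},$$
which gives monotonicity. The first inequality counts only the outcomes in which exactly one bit is flipped. For the second, average the identity $\hat f([n])=\mathbb E[\chi_{[n]\setminus\{i\}}\,\partial_if]$ over $i$. ∎

**Lemma 2 (Peres's reduction).** *Let $f$ be Boolean. Suppose that, for every $m$, every $z\in\{-1,1\}^n$ and every $\pi:[n]\to[m]$, the function*
$$F(u):=f\big(z_1u_{\pi(1)},\dots,z_nu_{\pi(n)}\big),\qquad u\in\{-1,1\}^m,$$
*satisfies $\mathbf I(F)\le B\sqrt m$. Then $\mathbf{NS}_\nu(f)\le B\sqrt{2\nu}$ for $0<\nu\le1/2$.*

*Proof.* Let $m=\lfloor1/\nu\rfloor$, so that $m\ge2$ and $\nu\le1/m\le2\nu$. Choose $z$, $\pi$, $u$ and $j\in[m]$ independently and uniformly. The point $x=(z_iu_{\pi(i)})_i$ is uniform and independent of $(\pi,j)$. Flipping $u_j$ flips each coordinate of $x$ independently with probability $1/m$. By Lemma 1,
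$$\mathbf{NS}_\nu(f)\le\mathbf{NS}_{1/m}(f)=\frac{\mathbb E\,\mathbf I(F)}m\le\frac B{\sqrt m}\le B\sqrt{2\nu}.\qquad∎$$

**Theorem 4 (OpenAI, 2026).** *If $p$ is a real polynomial of degree at most $D$ on $\{-1,1\}^n$, where $1\le D\le n$, then $\mathbf I(\operatorname{sign}p)\le8D\sqrt n$.*

For $D>n$ the inequality is trivial. The substitutions in Lemma 2 do not increase the degree, so
$$\mathbf{NS}_\mu(\operatorname{sign}p)\le8D\sqrt{2\mu}\le12D\sqrt\mu\qquad(0<\mu\le1/2).\tag{4}$$

The last result is the usual iteration of the switching lemma.

**Theorem 5 (Håstad, 1986; Linial, Mansour and Nisan, 1993).** *For every $d$ there is $c_d\ge1$ with the following property. Let $M\ge2$ and $0<\delta\le1/2$, and put*
$$D=\lceil c_d\log(M/\delta)\rceil,\qquad q=(c_dD)^{-d}.$$
*Let $h$ be computed by an AND/OR circuit with negations, of size at most $M$ and depth at most $d$. With probability at least $1-\delta$, a $q$-random restriction of $h$ has degree at most $D$ as a real polynomial.*

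## B Technical Lemmas

Both lemmas bound the event that a gate changes while the state below it does not. Neither bound depends on the number of values of that state.

**Lemma 3 (Shifted halfspaces).** *Let $H$ be any map on $\{-1,1\}^n$, let $\tau$ be any real function on its range, and let $w\in\mathbb R^n$. Put*
$$g(x):=\operatorname{sign}\big(w^\top x-\tau(H(x))\big),\qquad U_i:=\big\{x:H(x^{i\to1})=H(x^{i\to-1})\big\}.$$
*Then*
$$\sum_{i=1}^n\mathbb P\big[x\in U_i,\ \partial_ig(x)\ne0\big]\le b_n+\mathbf I(H).$$

*Proof.* Let $\sigma_i=\operatorname{sign}(w_i)$. For $x\in U_i$, the points $x^{i\to1}$ and $x^{i\to-1}$ have the same shift, so the arguments of the sign differ by $2w_i$. Hence $\sigma_i\partial_ig(x)=|\partial_ig(x)|$ on $U_i$. Outside $U_i$ we use $\sigma_i\partial_ig(x)\ge-1$. Together these give the pointwise inequality
$$|\partial_ig|\,\mathbf 1_{U_i}\le\sigma_i\partial_ig+\mathbf 1_{U_i^c}.$$
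Taking expectations and summing over $i$,
$$\sum_i\mathbb E\big[|\partial_ig|\,\mathbf 1_{U_i}\big]\le\mathbb E\Big[g(x)\sum_i\sigma_ix_i\Big]+\sum_i\mathbb P[U_i^c]\le b_n+\mathbf I(H).\qquad∎$$

For the second lemma, put $\nu_j:=2^{-j-1}$. Resampling each coordinate independently with probability $2^{-j}$ produces a $\nu_j$-noisy copy.

**Lemma 4 (Chain rule).** *Let $\mathcal G$ be closed under restrictions, and put $s(\mu):=\sup_{g\in\mathcal G}\mathbf{NS}_\mu(g)$. Let $H$ be any map, and let $G(x):=g_{H(x)}(x)$, with every $g_a\in\mathcal G$. If $J\ge0$ and $y$ is a $\nu_J$-noisy copy of $x$, then*
$$\mathbb P\big[H(x)=H(y),\ G(x)\ne G(y)\big]\le\mathbf{NS}_{\nu_J}(H)+s(\nu_J)+\sum_{j=1}^J\mathbf{NS}_{\nu_{j-1}}(H)\,s(\nu_{J-j}).$$

*Proof.* *Step 1: Reference points.* Let $R_0=[n]$. For $1\le j\le J$, obtain $R_j$ by keeping each element of $R_{j-1}$ independently with probability $1/2$. Independently of these sets, let $x,\xi,\xi^{(0)},\dots,\xi^{(J)}$ be independent uniform points. Define

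- $z^{(j)}$ to equal $\xi^{(j)}$ on $R_j$ and $x$ elsewhere;
- $y$ to equal $\xi$ on $R_J$ and $x$ elsewhere.

Both $y$ and $z^{(J)}$ are $\nu_J$-noisy copies of $x$.

For $j\ge1$, the point $z^{(j)}$ is uniform and independent of $(R_{j-1},\xi^{(j-1)})$. Since $R_j\subseteq R_{j-1}$, overwriting it by $\xi^{(j-1)}$ on $R_{j-1}$ yields $z^{(j-1)}$. Thus $z^{(j-1)}$ is a $\nu_{j-1}$-noisy copy of $z^{(j)}$.

*Step 2: Event decomposition.* Define
$$E_j:=\big\{g_{H(z^{(j)})}(x)\ne g_{H(z^{(j)})}(y)\big\}\quad(j\ge0),$$
$$V_j:=\big\{H(z^{(j-1)})\ne H(z^{(j)})\big\}\quad(j\ge1).$$
Suppose that $H(x)=H(y)$ and $G(x)\ne G(y)$, and that $H(z^{(J)})=H(x)$. Let $j$ be the least index with $H(z^{(j)})=H(x)$. Then $E_j$ occurs. If $j\ge1$, minimality shows that $V_j$ occurs as well. The event in the lemma is therefore contained in
$$\big\{H(z^{(J)})\ne H(x)\big\}\ \cup\ E_0\ \cup\ \bigcup_{j=1}^J(V_j\cap E_j).\tag{5}$$

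*Step 3: Conditioning.* Fix $j$. Let $\mathcal F_j$ be generated by the sets $R_0,\dots,R_j$, the points $\xi^{(0)},\dots,\xi^{(j)}$, and the coordinates of $x$ outside $R_j$. For $i\le j$, the point $z^{(i)}$ uses $x$ only outside $R_i\supseteq R_j$. Hence $H(z^{(j)})$ is $\mathcal F_j$-measurable, and so is $V_j$ when $j\ge1$.

Given $\mathcal F_j$, the point $x$ is uniform on $R_j$. The set $R_J$ contains each element of $R_j$ independently with probability $2^{-(J-j)}$. Thus $y$ is a $\nu_{J-j}$-noisy copy of $x$ on $R_j$, and the two agree outside $R_j$.

The restriction of $g_{H(z^{(j)})}$ to this subcube is determined by $\mathcal F_j$ and belongs to $\mathcal G$. Consequently,
$$\mathbb P[E_j\mid\mathcal F_j]\le s(\nu_{J-j}).$$
This gives $\mathbb P[E_0]\le s(\nu_J)$. With Step 1, it also gives $\mathbb P[V_j\cap E_j]\le\mathbf{NS}_{\nu_{j-1}}(H)\,s(\nu_{J-j})$. A union bound over (5) finishes the proof. ∎

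## C Proofs of the main results

### C.1 Proof of Theorem 1

If $H_l$ changes along an edge, then either $H_{l-1}$ changes, or $H_{l-1}$ is unchanged and one of the $k_l$ gates on level $l$ changes. By (2), Lemma 3 applies to each of these gates with $H=H_{l-1}$ and $\tau(a)=\theta-v^\top a$. Therefore
$$\mathbf I(H_l)\le\mathbf I(H_{l-1})+k_l\big(b_n+\mathbf I(H_{l-1})\big),$$
that is,
$$b_n+\mathbf I(H_l)\le(k_l+1)\big(b_n+\mathbf I(H_{l-1})\big).$$
Since $\mathbf I(H_0)=0$ and $f$ is a coordinate of $H_d$, we obtain $\mathbf I(f)\le\mathbf I(H_d)\le Kb_n$.

Substituting $x_i=z_iu_{\pi(i)}$ in (2) gives a threshold circuit on $m$ inputs with the same profile. Its output has average sensitivity at most $Kb_m\le K\sqrt m$. Lemma 2 now yields $\mathbf{NS}_\nu(f)\le K\sqrt{2\nu}$. The last inequality of the theorem follows from (3) and $2\sqrt2<3$. ∎

### C.2 Proof of Theorem 2

Let $J^*=\lfloor\log(1/\nu)\rfloor-1\ge0$. Then $\nu\le\nu_{J^*}<2\nu$ and $A(J^*+1)\le\Gamma$. Put
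$$B_l:=\prod_{i=1}^l(\Gamma k_i+1)-1 .$$
We prove by induction on $l$ that
$$\mathbf{NS}_{\nu_J}(H_l)\le B_l\sqrt{\nu_J}\qquad\text{for all }0\le J\le J^*.\tag{6}$$
For $l=0$, both sides vanish.

Assume (6) for $l-1$. Fix $J\le J^*$ and a gate $G$ on level $l$, and apply Lemma 4 with $H=H_{l-1}$. Every noise rate that occurs there lies in $[\nu,1/2]$, and $\nu_{j-1}\nu_{J-j}=\nu_J$. Hence
$$\begin{aligned}\mathbb P\big[H_{l-1}(x)=H_{l-1}(y),\ G(x)\ne G(y)\big]&\le\big(B_{l-1}+A+JAB_{l-1}\big)\sqrt{\nu_J}\\&\le\Gamma(1+B_{l-1})\sqrt{\nu_J},\end{aligned}$$
where we used $A\ge1$. Sum over the $k_l$ gates and add the probability that $H_{l-1}$ changes:
$$\mathbf{NS}_{\nu_J}(H_l)\le\big(B_{l-1}+k_l\Gamma(1+B_{l-1})\big)\sqrt{\nu_J}=B_l\sqrt{\nu_J}.$$
This proves (6). By Lemma 1,
$$\mathbf{NS}_\nu(f)\le\mathbf{NS}_\nu(H_d)\le\mathbf{NS}_{\nu_{J^*}}(H_d)\le B_d\sqrt{2\nu}.\qquad∎$$

### C.3 Proof of Theorem 3

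If $k_l\le k$ for $l<d$ and $k_d=1$, Theorem 2 gives
$$\mathbf{NS}_\nu(f)\le(\Gamma+1)^d\,k^{d-1}\sqrt{2\nu}.\tag{7}$$

*Part (i).* Let $\mathcal G$ consist of the signs of polynomials of degree at most $D$. This class is closed under restrictions, and the given circuit is a $\mathcal G$-circuit. By (4) we may take $A=12D$. Then $\Gamma+1\le13D\log(1/\nu)$, and (7) is the claim.

*Part (ii).* Let $\mathcal G$ consist of the functions
$$g(x)=\operatorname{sign}\Big(w^\top x+\sum_{j=1}^Ma_jh_j(x)-\theta\Big).$$
Here each $h_j$ is constant or is computed by an AND/OR circuit of size at most $M$ and depth at most $d$. This class is closed under restrictions.

We first bound the sensitivity of one such function, following Gopalan and Servedio (2010). Take $D$ and $q$ from Theorem 5 with $\delta=\nu/M$, and let $\rho$ be a $q$-random restriction. With probability at least $1-\nu$, all the restricted $h_j$ have degree at most $D$. In that case $g|_\rho$ is the sign of a polynomial of degree at most $D$.

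For $\nu\le\mu\le q/2$, noise of rate $\mu$ can be generated by choosing $\rho$ and then applying noise of rate $\mu/q$ to the free coordinates. By (4),
$$\mathbf{NS}_\mu(g)=\mathbb E_\rho\,\mathbf{NS}_{\mu/q}(g|_\rho)\le\nu+12D\sqrt{\mu/q}\le13Dq^{-1/2}\sqrt\mu .$$
For $\mu>q/2$ the right-hand side exceeds $1$. The hypothesis of Theorem 2 therefore holds with
$$A=13Dq^{-1/2}\le C_d\big(\log(M/\nu)\big)^{d/2+1}.$$

It remains to view the mixed circuit as a $\mathcal G$-circuit. Delete all gates that do not feed the output. Place each remaining threshold gate other than the output on the level given by its depth, which is at most $d-1$. Place the output on level $d$.

Now replace the threshold gates on levels below $l$ by arbitrary constants. A threshold gate on level $l$ then reads only variables, constants and at most $M$ AND/OR subcircuits, so it belongs to $\mathcal G$. If the output is an AND or OR gate, it becomes an AND/OR circuit $h=\operatorname{sign}(h)$, which also belongs to $\mathcal G$.

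Thus (7) applies, with $\Gamma+1\le C_d(\log(M/\nu))^{d/2+2}$. This proves (ii). ∎

### C.4 Proof of Corollary 1

Take $\nu=\epsilon^2/(18K^2)\le1/2$. Theorem 1 gives $3\,\mathbf{NS}_\nu(f)\le\epsilon$, so $f$ is $\epsilon$-concentrated up to degree $1/\nu$. The first bound on the correlation follows from Theorem 1, Lemma 1 and (3).

For the remaining bounds, Lemma 1 and $(1-1/n)^{n-1}\ge1/e$ give
$$|\hat f([n])|\le\mathbf I(f)/n\le e\,\mathbf{NS}_{1/n}(f).$$
Apply Theorem 3 with $\nu=1/n$. ∎

### C.5 Proof of Proposition 1

*The function computed.* We have $Q_0=K+1$, $Q_{l-1}=(k_l+1)Q_l$, $Q_{d-1}=2$ and $Q_d=1$. Induction on $l$ gives three cases.

- If $0\le u_0\le K$, then $c_l=\lfloor u_{l-1}/Q_l\rfloor$ and $u_l=u_0\bmod Q_l$. The output is $1$ exactly when $u_0$ is odd.
- If $u_0<0$, every gate equals $-1$. The output agrees with its value at $u_0=0$.
- If $u_0>K$, then $u_l\ge Q_l$ for all $l$, and every gate equals $1$. The output agrees with its value at $u_0=K$.

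Thus $f_n$ changes exactly along the edges on which $u_0$ passes from $t$ to $t+1$, for some $0\le t<K$.

*Average sensitivity.* Write $n-1=2m$. On these edges, the other $2m$ coordinates contain $m+j$ ones, with $|j|\le(K-1)/2$. Hence
$$\mathbf I(f_n)=\frac n{4^m}\sum_{|j|\le(K-1)/2}\binom{2m}{m+j},\qquad b_n=\frac n{4^m}\binom{2m}m .$$
Moreover,
$$\binom{2m}{m+j}\Big/\binom{2m}m=\prod_{t=1}^{|j|}\Big(1-\frac{2t-1}{m+t}\Big)\ge1-\frac{j^2}m .$$
The mean of $j^2$ over the $K$ values of $j$ is $(K^2-1)/12$. This gives the stated lower bound on $\mathbf I(f_n)$.

*Parity.* Both $\partial_if_n$ and $\chi_{[n]\setminus\{i\}}$ change sign from one sensitive layer of edges to the next. Their product therefore has the same sign wherever it is nonzero. By symmetry of $f_n$,
$$|\hat f_n([n])|=\mathbb E|\partial_if_n|=\mathbf I(f_n)/n .$$

*Noise sensitivity.* Let $n$ be the least odd integer with $n\ge1/\nu$. Then $3\le n\le1/\nu+2$ and $K^2\le n$. The bound just proved gives
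$$\mathbf I(f_n)\ge\tfrac56Kb_n\ge\frac{5K}{6\sqrt{3\nu}} .$$
Also $(1-\nu)^{n-1}\ge(1-\nu)^{1/\nu+1}\ge1/8$. By Lemma 1,
$$\mathbf{NS}_\nu(f_n)\ge\frac{5}{48\sqrt3}\,K\sqrt\nu\ge\frac{K\sqrt\nu}{17}.\qquad∎$$
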